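# Lower Bounds for Cutting with Maximally Violated Combs in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comb inequalities are among the main cutting planes for the Traveling Salesman Problem (TSP). At a point of the subtour polytope whose graph is planar, a fast routine of Fleischer and Tardos finds a violated comb whenever some comb is maximally violated. We study what happens when such a routine is used in a cutting plane loop that starts from the subtour relaxation.

We construct metric instances on $n$ vertices, with integer costs bounded by a constant, on which adding maximally violated combs takes $2^{\Omega(n)}$ rounds. Every LP optimum is unique, has a planar graph, and has at most one maximally violated comb, so no rule for choosing among such combs can help. If all cuts are kept, deciding whether the final bound reaches a given value is EXP-complete on instances of this kind. Hence, unconditionally, no polynomial time algorithm computes that bound. If a round may offer two maximally violated combs, deciding whether some sequence of choices reaches the value is NEXP-complete.

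## 1 Introduction

An instance of the symmetric *traveling salesman problem* assigns a cost $c_e$ to each edge of the complete graph on a set $V$ of $n$ vertices, and asks for a cheapest hamiltonian cycle. Let $\delta(A)$ be the set of edges leaving $A\subset V$, and write $x(F)=\sum_{e\in F}x_e$. Cutting plane algorithms usually start from the *subtour polytope*

$$P=\{x\ge 0:\ x(\delta(\{v\}))=2\ \ \forall v\in V,\quad x(\delta(A))\ge 2\ \ \forall\, \emptyset\ne A\subsetneq V\}.$$

The edges with $x_e>0$ form the *graph* $G_x$ of $x$.

A *comb* has a *handle* $H\subset V$ and an odd number $p\ge3$ of disjoint *teeth* $T_1,\dots,T_p$, each meeting both $H$ and its complement. Every tour satisfies the comb inequality [12]

$$x(\delta(H))+\sum_{i=1}^p x(\delta(T_i))-3p\ \ge\ 1. \tag{1}$$

We identify two combs that differ only by complementing the handle. If all teeth have two vertices, (1) is a *2-matching inequality*. The left side of (1) is nonnegative on $P$, and the comb is *maximally violated* when it is zero. In the scaling of [11], this is a violation of 0.5.

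Applegate, Bixby, Chvátal, and Cook [2] search for maximally violated combs heuristically. For $x\in P$ with $G_x$ planar, Fleischer and Tardos [11] give an $O(n^2\log n)$ routine that returns a violated comb or certifies that none is maximally violated. They also find maximally violated 2-matching inequalities in linear time. Letchford [15] separates a superclass of the combs exactly in planar graphs, and Caprara, Fischetti, and Letchford [3] find maximally violated mod-$k$ cuts in all graphs. Finet and Drouin-Touchette [10] recently proved that comb separation is NP-hard, and that the guarantee of [11] cannot be extended to nonplanar graphs unless P = NP.

These separation results concern a single point $x$. In this paper we ask whether the efficiency of one call carries over to the loop in Figure 1. We call an execution of this loop a *run*. Each addition of cuts is a *round*, and the returned value is the *bound* of the run.

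```
Start with an empty pool of cuts.
Repeat
    Find an optimal vertex x of  min { cx : x in P, x satisfies the pool }.
    If no comb is maximally violated by x, return cx.
    Add one or more combs maximally violated by x to the pool.
```
*Figure 1: Cutting with maximally violated combs*

Our lower bounds hold under conditions that favor the algorithm. Call an instance *tame* if it has the following properties.

(i) All costs are integers in $[K,2K]$, where $K$ is an absolute constant fixed in Section 3. In particular, the costs are metric.

(ii) Every LP in every run has a unique optimum, and the graphs of all these optima are subgraphs of one planar graph.

(iii) At each of these optima, at most two combs are maximally violated, and they are 2-matching inequalities. The routine of [11] returns one of them if there is one, and returns no comb otherwise.

A tame instance is *forced* if no optimum has two maximally violated combs. A forced instance has exactly one run, and by (iii) this is the run produced by the Fleischer–Tardos routine.

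**Theorem 1.1** *For every $m\ge1$ there is a forced instance with $O(m)$ vertices whose run has $2^m-1$ rounds.*

**Theorem 1.2** *Given a forced instance and a rational $\tau$, it is EXP-complete to decide whether the bound of the run is at least $\tau$.*

**Theorem 1.3** *Given an instance and a rational $\tau$, it is NEXP-complete to decide whether some run has bound at least $\tau$. This remains true for tame instances.*

Theorem 1.1 applies even if all maximally violated combs are added in each round. It also applies to an exact separation routine that returns a most violated inequality (1), since that routine makes the same first $2^m-1$ choices. Under condition (ii), the theorem is tight up to the constant in the exponent.

Since P $\ne$ EXP, Theorem 1.2 shows without any complexity assumption that the bound cannot be computed in polynomial time, whether by running the loop or by other means. In contrast, the stronger bound given by *all* combs is NP-hard [10] but can be computed in polynomial time with an NP oracle, by the ellipsoid method. Our instances are artificial, and their runs end at fractional points. We claim nothing about Euclidean or typical instances.

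Chandrasekaran, Végh, and Vempala [4] obtain a polynomial cutting plane algorithm for perfect matchings by choosing and discarding cuts with care. Chvátal, Cook, and Hartmann [5] give TSP inequalities that require exponentially long cutting plane proofs. The obstacle in Theorem 1.1 is different, since $m$ of the generated cuts already prove the final bound. Our results are closer to the Klee–Minty example [13] and to the hardness of predicting the path of the simplex method [1, 8, 9]. For the simplex method, however, the final value is easy to compute. Here the final value is itself hard, because a loop that sees only maximal violations stops at a place that depends on its history.

Section 2 reduces our task to a problem about cuts in a network. Section 3 shows that this problem can simulate a computation, and deduces the three theorems. Section 4 contains the planar construction. Section 5 treats the deletion of slack cuts and gives upper bounds.

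## 2 Outline of the Construction

We first recall some notions from [2, 11]. Fix $x\in P$. A set $A$ is *tight* if $x(\delta(A))=2$. A *domino* is a pair $(A,B)$ of disjoint tight sets whose union is tight. Its *semicut* is the set of edges of $G_x$ between $A$ and $B$. A domino thus partitions $V$ into three tight sets, and any two of these form a domino. We use two facts from Section 2 of [11].

**(F1)** A comb is maximally violated if and only if each $(T_i\cap H,T_i\setminus H)$ is a domino and the semicuts of these dominoes together make up all edges of $G_x$ leaving $H$.

**(F2)** The semicuts are partitioned into *clusters*. The three semicuts of a partition into three tight sets lie in one cluster. A *candidate* is an odd set of clusters whose semicuts, one from each cluster and counted with multiplicity, meet every cycle of $G_x$ an even number of times. The choice of semicuts does not matter. A candidate is *representable* if its clusters have pairwise disjoint dominoes.

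For planar $G_x$, the routine of [11] finds a candidate if one exists, and returns no comb otherwise. If the candidate is representable, it returns a maximally violated comb.

A *network program* consists of the following.

- A connected plane graph $\Gamma$, with two nodes $s,t$ on a common face. We speak of the *nodes* and *links* of $\Gamma$, and let $L$ be the number of links.
- A set $Z$ of variables. Each variable is *held* by a nonempty set of nodes that induces a connected subgraph.
- For each link $e$, a *capacity* variable $z_e$ held by both ends of $e$.
- Constraints of the form $\theta_1+\theta_2\ge\theta_3+\theta_4$, where each *term* $\theta_i$ is a variable, 0, or 1. Each constraint is assigned to a node that holds its variables.

Let $Q$ be the set of $z\in[0,1]^Z$ that satisfy the constraints. An *$s$-$t$ set* is a set $U$ of nodes containing $s$ but not $t$. Write $z(U)$ for the total capacity of the links leaving $U$. The *size* $\sigma_v$ of a node $v$ is its number of links, variables, and constraints.

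The next theorem turns the $s$-$t$ sets of capacity zero into maximally violated combs, and creates no others. It is proved in Section 4.

**Theorem 2.1** *There is an absolute constant $\kappa$ for which the following holds. From a network program one can construct in polynomial time*

- *a planar graph $G$ on a set $V$ of $O(\sum_v\sigma_v^3)$ vertices,*
- *an affine map $z\mapsto x(z)$, with $x(z)$ zero outside $G$, such that each variable $\theta$ has an edge of value $(8+\theta)/15$,*
- *an affine function $\pi$ that is nonnegative on $P$ and has edge coefficients in $\{-2,-1,0,1\}$.*

*There are also distinct 2-matching inequalities $f_U(x)\ge1$ of the form (1), one for each $s$-$t$ set $U$, such that:*

*(a) If $z\in Q$, then $x(z)\in P$, $\pi(x(z))=0$, and $f_U(x(z))=z(U)$.*

*(b) If $z\in Q$, the combs maximally violated by $x(z)$ are exactly the $f_U$ with $z(U)=0$, and every candidate at $x(z)$ is representable.*

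*(c) Let $x\in P$ and $\eta=\kappa\pi(x)$. There is a $z\in[0,1]^Z$ that violates no constraint by more than $\eta$ and satisfies $15\|x-x(z)\|_\infty\le\eta$ and $z(U)\ge f_U(x)-L\eta$ for all $U$.*

Part (c) lets us confine the optimum to the points $x(z)$ using only a constant multiple of $\pi$ as a penalty. Encoding linear systems in combinatorial relaxations is an established technique [7, 17]. Here we must also preserve planarity and determine every domino.

## 3 About Network Programs

In this section we make the pool of cuts act as the storage of a simple machine.

### 3.1 Machines and Their Networks

A *machine* has a *register* of bits $b_m\dots b_1$, with $b_m$ most significant, and a *memory* $D\subseteq\{0,1\}^\ell$. Together these form a *configuration*. Initially the register is zero and $D$ is empty.

The machine is specified by two circuits of binary AND, NOT, and constant gates. The *address circuit* computes $\alpha\in\{0,1\}^\ell$ from the register. We put $b_0=1$ if $\alpha\in D$, and $b_0=0$ otherwise. The *control circuit* computes bits $a_0,\dots,a_m$ from $b_0,\dots,b_m$. Move $k$ is *enabled* if $a_k=1$. We require that at most two moves are enabled, and that $a_k=0$ whenever $b_k=1$.

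- Move 0 inserts $\alpha$ into $D$.
- Move $k\ge1$ sets $b_k$ to 1 and $b_{k-1},\dots,b_1$ to 0.

A *step* selects a nonempty set of enabled moves and performs them in increasing order. The machine halts when no move is enabled. Note that the register, read as a number, never decreases.

The network program of a machine has variables $y_0,\dots,y_m$ for the bits $b_0,\dots,b_m$, and one variable for each gate. We add gates for the complements $\bar y_i,\bar\alpha_j,\bar a_k$, and a constant gate $\mathbf 1$. The gates receive their usual constraints:

- an AND gate $g$ of $g',g''$ satisfies $g\le g'$, $g\le g''$, and $g+1\ge g'+g''$;
- a NOT gate $g$ of $g'$ satisfies $g+g'=1$;
- a constant gate equals its value.

An equation stands for two constraints, and missing terms are 0. We also introduce variables $u_0,\dots,u_m$ with

$$u_k+u_k=y_k+\bar a_k. \tag{2}$$

The nodes of $\Gamma$ are $s_i,q_i,r_i$ for $1\le i\le m$, the nodes $o_1,\dots,o_\ell$, and $r_{m+1},t$. We set $s=s_1$. The links are as follows.

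| links | capacities |
|---|---|
| $s_1r_1$, and $s_is_{i+1}$ for $i<m$ | $\mathbf 1$ |
| $s_iq_i$ and $q_ir_i$ | $y_i$ and $\bar y_i$ |
| $r_kr_{k+1}$ for $1\le k\le m$ | $u_k$ |
| $r_{m+1}t$ | $u_0$ |
| $r_{m+1}o_j$ and $o_jt$ | $\alpha_j$ and $\bar\alpha_j$ |

This is a ladder with subdivided rungs, followed by parallel paths to $t$. It has a plane drawing with $s$ and $t$ on the outer face.

It remains to define an objective. Let $\gamma$ be the number of gates of the address circuit, including the $\bar\alpha_j$. Let $R$ be the least power of two with $R\ge1+\ell3^\gamma$, and $\lambda$ the greatest power of two with $\lambda\le 1/(12L)$. Put

$$\lambda_k=\lambda 8^{k-m}\quad(k\ge1),\qquad \lambda_0=\lambda8^{-m}/R.$$

We compute $w=\sum_k\lambda_ky_k$ by repeated halving. Start from the term $w_0=0$ and impose $w_j+w_j=w_{j-1}+\theta_j$ for $1\le j\le J=\log_2(1/\lambda_0)$. Here $\theta_j=y_k$ if $2^{j-J-1}=\lambda_k$, and $\theta_j=0$ if there is no such $k$. Set $w=w_J$.

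Unless stated otherwise, every node holds every variable, and all constraints are assigned to $s$. The program has size polynomial in that of the machine. For each configuration, exactly one point of $Q$ has $y_k=b_k$ for all $k\ge0$. We call it the *point of the configuration*. At this point, $u_k=0$ if and only if move $k$ is enabled, and $u_k=1$ if $b_k=1$.

**Lemma 3.1** *At the point of a configuration, the $s$-$t$ sets of capacity zero correspond bijectively to the enabled moves. The inequality $z(U)\ge1$ for move $k\ge1$ is*

$$u_k+\sum_{i>k,\ b_i=0}y_i+\sum_{i>k,\ b_i=1}\bar y_i\ \ge 1. \tag{3}$$

*For move 0, with current address $\beta$, it is*

$$u_0+\sum_{\beta_j=0}\alpha_j+\sum_{\beta_j=1}\bar\alpha_j\ \ge1. \tag{4}$$

**Proof:** An $s$-$t$ set of capacity zero contains $r_1$ and all $s_i$. Each $q_i$ and $o_j$ has exactly one link of positive capacity, and must lie on the same side as the other end of that link. So the set is determined by its intersection with the path $r_1,\dots,r_{m+1},t$.

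The set must cut an odd number of links of this path, all of capacity zero. There are at most two such links, one for each enabled move. Hence it cuts exactly one, and each choice is possible. The other links it cuts are those listed in (3) or (4). ■

We call (3) or (4) the *cut of the move*. Inequalities like (3) are familiar from descriptions of lexicographically ordered 0/1 vectors [14].

A configuration has one *essential cut* for each $k\ge0$ with $b_k=1$. For $k\ge1$ it is (3) written for the current register. For $k=0$ it is (4) written for the current address.

**Lemma 3.2** *At any time in a computation, the point of the current configuration satisfies the cuts of all moves made so far. These cuts include the essential cuts, which hold with equality.*

**Proof:** Consider an earlier move $k\ge1$. If some bit above $k$ now differs from its value before that step, a term in the sums of (3) equals 1. Otherwise $b_k=1$, since the register never decreases, and so $u_k=1$.

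Next consider an earlier move 0 at address $\beta$. If the current address differs from $\beta$, a term in the sums of (4) equals 1. Otherwise $b_0=1$ and $u_0=1$.

A step whose highest move is $k\ge1$ preserves the bits above $k$, and hence their essential cuts. It supplies the essential cut for $k$, and clears the register below $k$. By induction, all essential cuts with $k\ge1$ are present. If $b_0=1$, the current address was inserted by a move 0, which supplied the remaining one. In each essential cut, $u_k=1$ and all other terms vanish. ■

**Lemma 3.3** *Let $z^*$ be the point of a configuration, with objective value $w^*$. Suppose $z\in[0,1]^Z$ violates no constraint by more than $\eta$, and no essential cut by more than $L\eta$. Then the value of $w$ at $z$ satisfies*

$$w\ \ge\ w^*+\frac37\sum_{k=0}^m\lambda_k|y_k-b_k|-2\eta.$$

**Proof:** Write $\varepsilon_k=|y_k-b_k|$. If $b_k=1$, then (2) and $\bar a_k\le1$ give $\varepsilon_k\le2(1-u_k)+\eta$.

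Suppose $b_k=1$ and $k\ge1$. The term with index $i$ in the essential cut (3) is at most $\varepsilon_i+\eta$. Since $m\le L$,

$$\varepsilon_k\le2\sum_{i>k}\varepsilon_i+5L\eta.$$

Now suppose $b_0=1$. The distance of a gate variable from its value at $z^*$ is at most $\eta$ plus the sum of the corresponding distances for its inputs. By induction, every term in the sums of (4) is at most $3^\gamma(\eta+\sum_{i\ge1}\varepsilon_i)$. Therefore

$$\varepsilon_0\le R\Big(2\sum_{i\ge1}\varepsilon_i+5L\eta\Big).$$

Multiplying these inequalities by $\lambda_k$ and summing the geometric series gives

$$\sum_{b_k=1}\lambda_k\varepsilon_k\ \le\ \frac27\sum_{i\ge1}\lambda_i\varepsilon_i+6\lambda L\eta\ \le\ \frac27\sum_{i\ge0}\lambda_i\varepsilon_i+\frac\eta2 .$$

It follows that

$$\sum_k\lambda_k(y_k-b_k)=\sum_k\lambda_k\varepsilon_k-2\sum_{b_k=1}\lambda_k\varepsilon_k\ \ge\ \frac37\sum_k\lambda_k\varepsilon_k-\eta.$$

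Each halving equation turns an error of at most $\eta$ into an error of at most $(\eta+\eta)/2$. So $|w-\sum_k\lambda_ky_k|\le\eta$, and the lemma follows. ■

### 3.2 From Machines to Runs

Apply Theorem 2.1 to the network program of a machine. Let $e^*$ be an edge of value $(8+w)/15$, and fix an integer $M>3\kappa$. The edge coefficients of $M\pi(x)+15x_{e^*}$ are integers in $[-2M,M+15]$. Put $K=3M+15$, and add $K+2M$ to each coefficient to obtain costs $c_e\in[K,2K]$. Since $\sum_e x_e=n$ on $P$, there is an easily computed $c_0$ with

$$cx=c_0+M\pi(x)+15x_{e^*}-8\qquad(x\in P).$$

From now on we identify the cut $z(U)\ge1$ with the comb inequality $f_U(x)\ge1$.

**Lemma 3.4** *Suppose a computation has reached a configuration with point $z^*$. Suppose the pool consists of cuts of moves made so far, and includes the essential cuts. Then $x(z^*)$ is the unique optimum of the LP, and its cost is $c_0+w^*$.*

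**Proof:** By Lemma 3.2 and Theorem 2.1(a), $x(z^*)$ is feasible and has this cost. Let $x$ be any feasible point, and take $z$ and $\eta$ from Theorem 2.1(c). Then $15x_{e^*}-8\ge w-\eta$, and Lemma 3.3 gives

$$cx\ \ge\ c_0+w^*+(M-3\kappa)\pi(x)+\frac37\sum_k\lambda_k|y_k-b_k|.$$

If $x$ is optimal, then $\pi(x)=0$ and $y_k=b_k$ for all $k$. Thus $\eta=0$, $z\in Q$, $z=z^*$, and $x=x(z^*)$. ■

**Corollary 3.5** *The instance of a machine is tame, and it is forced if the machine never enables two moves. Its runs correspond to the computations of the machine, with one round for each step. The bound of a run is at least $c_0+\lambda$ if the computation halts with $b_m=1$, and at most $c_0+\lambda/7$ otherwise.*

**Proof:** Use induction on the rounds. Lemmas 3.2 and 3.4 identify the optimum. By Lemma 3.1 and Theorem 2.1(b), its maximally violated combs are the cuts of the enabled moves. Adding a nonempty set of them corresponds to a step. Every candidate is representable, so (iii) holds. The last statement follows from $\sum_{k<m}\lambda_k\le\lambda/7$. ■

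**Proof of Theorem 1.1:** We use a binary counter. Take $\ell=0$, $a_0=0$, and

$$h_0=\mathbf 1,\qquad h_k=h_{k-1}\wedge y_k,\qquad a_k=h_{k-1}\wedge\bar y_k\quad(1\le k\le m).$$

The only enabled move is at the lowest zero of the register. So the machine halts after $2^m-1$ steps.

To obtain $O(m)$ vertices, we distribute the variables. Here $R=1$, so consecutive $y_k$ enter the halving chain three equations apart.

- Every node holds $\mathbf 1,y_0,a_0,\bar a_0,u_0,w_1$. The constraints defining these variables are assigned to $s$.
- For $1\le k\le m$, the nodes $s_k,q_k,r_k,r_{k+1}$ hold $y_k,\bar y_k,h_k,a_k,\bar a_k,u_k$ and $w_{3k-1},w_{3k},w_{3k+1}$. Their defining constraints are assigned to $r_k$.
- Node $r_{m+1}$ holds the remaining $O(\log L)$ halving variables and receives their constraints.

We have $L=O(m)$. One node has size $O(\log L)$ and the others have size $O(1)$. Hence $\sum_v\sigma_v^3=O(m)$. ■

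For the other two theorems we use succinctly described circuits. Such a circuit has gates numbered $0,\dots,2^\ell-1$. Each gate is the constant 0, a free input, or the NAND of two earlier gates. The last gate is a NAND gate and is the output. The circuit is given by a small circuit that maps a gate's number to its type and predecessors.

Deciding whether the output can be 1 is NEXP-complete. It is EXP-complete when there are no free inputs [16, Section 20.1]. The usual computation table reduction, with its gates replaced by NAND gates, gives circuits of this form.

**Proof of Theorems 1.2 and 1.3:** There are $2^{O(n\log n)}$ combs, and every round adds a new one. Each LP can be written out and solved in exponential time. So a run can be guessed and checked in exponential time, and the run of a forced instance can be computed in exponential time.

For hardness, we build a machine with $m=\ell+3$ that evaluates a succinct circuit. From the most significant end, its register holds a flag $b_m$, a gate number $g$, and a phase $b_2b_1$. Let *next* denote the move at the lowest zero bit of $g$. It increments $g$ and resets the phase to 00, and it is unavailable at the last gate. When $b_m=0$, the address and the enabled moves are as follows. In all other cases no move is enabled.

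| phase | gate $g$ | address | enabled moves |
|---|---|---|---|
| 00 | constant | $g$ | next |
| 00 | free input | $g$ | move 2 and next |
| 00 | NAND | first predecessor | move 2 if $b_0=0$, else move 1 |
| 01 | NAND | second predecessor | move 2 if $b_0=0$, else next |
| 10 | not last | $g$ | move 0 if $b_0=0$, else next |
| 10 | last | $g$ | move 0 if $b_0=0$, else move $m$ |

At a free input, performing move 2 alone chooses the value 1. Performing next, with or without move 2, chooses the value 0.

By induction on $g$, when the machine starts gate $g$, the set $D$ consists of the earlier gates of value 1. Indeed, given this, phase 10 is entered exactly when $g$ has value 1, and that phase inserts $g$ into $D$. Thus some computation halts with $b_m=1$ if and only if the output can be 1. Without free inputs, two moves are never enabled. Apply Corollary 3.5 with $\tau=c_0+\lambda$. ■

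The two cases of Corollary 3.5 differ by more than $1/(28L)$. So the hardness does not depend on computing the bound to exponentially small error.

## 4 The Planar Graph

In this section we prove Theorem 2.1. We may assume that the constraints $0\le\theta\le1$ are listed at every node that holds the variable $\theta$. This changes sizes by at most a constant factor.

### 4.1 Building the Graph

Information is carried by edges called *wires*. Each wire has a label $\theta^+$ or $\theta^-$, where $\theta$ is a term. Its value in $x(z)$ is

$$\frac{8+\theta}{15}\ \text{ for }\theta^+,\qquad\qquad \frac{7-\theta}{15}\ \text{ for }\theta^-. \tag{5}$$

The two values sum to 1. For $z\in Q$, negative wires have values in $[2/5,7/15]$ and positive wires have values in $[8/15,3/5]$.

**Blocks.** Each node $v$ of $\Gamma$ becomes a cylindrical grid of wires, called its *block*. The *rows* are concentric cycles. The *columns* are paths that cross every row once, from a *top* end outside the first row to a *bottom* end inside the last row.

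There is one row for each variable held by $v$, one for the term 0, and one for the term 1. There are also two or three *spare* rows with term 0, so that the number of rows is even. The first and last rows are spare.

Each column has a *home row* and a sign. We write $\theta^\pm$ for a column whose home is the non-spare row of the term $\theta$, and $\rho^\pm$ for one whose home is the spare row $\rho$. Columns come in *bundles* of consecutive columns. The columns of a bundle share their bottom end, a vertex called a *hub*. Unless stated otherwise, they also share a top hub. Some hubs are joined by edges called *chords*. The block of $v$ has the following bundles.

**(B1)** Two consecutive bundles $(1^-,1^-,1^-,1^-,1^-)$.

**(B2)** One bundle $(0^+,0^+,0^+,1^-)$.

**(B3)** For each spare row $\rho$, one bundle $(\rho^+,0^+,0^-,0^-)$.

**(B4)** For each constraint $\theta_1+\theta_2\ge\theta_3+\theta_4$ at $v$, two consecutive bundles $(\theta_1^-,\theta_2^-,\theta_3^+,\theta_4^+)$. One chord joins their top hubs and another joins their bottom hubs. Both have value $(\theta_1+\theta_2-\theta_3-\theta_4)/15$.

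**(B5)** For each link $e=vv'$, fifteen consecutive bundles $(z_e^-,0^-,0^+,0^+)$. Their bottom hubs are joined, in consecutive triples, by triangles of chords of value $z_e/30$. Their top hubs are matched to the corresponding top hubs in the block of $v'$ by *link chords* of value $z_e/15$.

**(B6)** For each link $vv'$ and each variable $\theta$ held by both ends, two bundles $(\theta^+,\theta^+,\theta^-,\theta^-)$. These have no top hub. Instead, each pair of columns of equal sign ends at a vertex called a *port*. It shares this port with a pair of the opposite sign from the corresponding bundle of $v'$.

In the blocks of $s$ and $t$ we alter the top of (B1). The first four columns end at one hub, the next four at a second hub, and the last two at a vertex called the *tip*. These three vertices form a triangle of chords, with value $3/10$ between the hubs and $1/10$ on the other two chords. The two tips are joined by the *parity edge*, of value 1.

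Label the wires along each row with its term, using alternating signs. This is possible because the number of columns is even. Label the wires along each column with the term of its home row, again alternating, and starting at the top with the sign of the column. The number of rows is even, so the bottom wire also has that sign.

The graph is planar. Draw each block at its node in the embedding of $\Gamma$. Keep the bundles of each link consecutive, and arrange these groups in the cyclic order of the links. List the bundles of a link in opposite orders around its two blocks. With the signs in (B6) read clockwise in both blocks, facing pairs have opposite signs. Finally, place the bundles (B1) of $s$ and $t$ in their common face, and draw the parity edge through that face.

**Squares.** A *joint* is a port, or a vertex where a column meets its home row. All other meetings of a row and a column are *crossings*. At each joint or crossing, number the four wires $1,2,3,4$ in cyclic order so that wires 1 and 2 are negative. Their values satisfy $x_3=1-x_1$ and $x_4=1-x_2$. At a joint, also $x_1=x_2$.

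Replace each such vertex by a 4-cycle, called a *square*, with corner $i$ attached to wire $i$. Give its sides the following values.

| | side 12 | side 23 | side 34 | side 41 |
|---|---|---|---|---|
| crossing | $1$ | $1-x_2$ | $x_1+x_2$ | $1-x_1$ |
| joint | $1-x_1$ | $1$ | $x_1$ | $1$ |

This completes the planar graph $G$ and the affine map $x(z)$. A block has $O(\sigma_v)$ rows and $O(\sigma_v^2)$ columns, which gives the stated size.

Call the parity edge and the sides with entry 1 in the table *fixed*. The fixed edges form a matching. For $z\in Q$, the chords are nonnegative, and all wires and nonfixed sides have values strictly between 0 and 1. By (5), the bundle list, and the table, the values at every vertex sum to 2. The sides of every square sum to 3.

Define

$$\pi(x)=\sum_{e\notin G}x_e+\sum_{e\text{ fixed}}(1-x_e)+\sum_{\text{squares }S}\big(3-x(\text{sides of }S)\big). \tag{6}$$

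Every summand is nonnegative on $P$ and vanishes at $x(z)$. The edge coefficients lie in $\{-2,-1,0,1\}$.

**Combs.** The *territory* of a node is the set of ends of the wires in its block. The territories partition $V$. The only edges of $G$ between different territories are the link chords, the two fixed sides of each port, and the parity edge.

For a set $U$ of nodes, let $H_U$ be the union of their territories. The number of fixed edges leaving $H_U$ is odd exactly when $U$ separates $s$ from $t$. In that case it exceeds one, because $\Gamma$ is connected and every link has at least four ports.

For an $s$-$t$ set $U$, let $F_U$ be this set of fixed edges. Take the comb with handle $H_U$ and the edges of $F_U$ as teeth. Under the degree equations, the left side of (1) is

$$f_U(x)=x(\delta(H_U)\setminus F_U)+\sum_{e\in F_U}(1-x_e). \tag{7}$$

The link chords of a link $e$ have total value $z_e$. Hence $f_U(x(z))=z(U)$.

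### 4.2 Points of Small Penalty

**Lemma 4.1** *Part (c) of Theorem 2.1 holds.*

**Proof:** Fix $x\in P$ and write $\pi=\pi(x)$. All implied constants below are absolute.

For a square $S$, let $d_S$ be the sum of the following summands of (6): the one for $S$, those for its fixed sides, and those for edges outside $G$ with an end in $S$. Then $\sum_Sd_S\le2\pi$.

Adding the degree equations at opposite corners of $S$ gives

$$x_1+x_3=1+O(d_S),\qquad x_2+x_4=1+O(d_S).$$

At a joint, subtracting the equations at corners 1 and 2 gives $x_1=x_2+O(d_S)$. The degree equations then show that all sides are within $O(d_S)$ of the expressions in the table.

Define the *reading* of a wire to be the number that, substituted for $\theta$ in (5), gives its value in $x$. We have shown that opposite wires at any square $S$, and any two wires at a joint $S$, have readings within $O(d_S)$ of each other.

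Any two wires labeled by the same variable are connected by a chain of such comparisons. The chain follows columns and their home rows, and passes between blocks through ports. Here we use that the nodes holding a variable are connected. A shortest chain uses each square at most three times, so the two readings differ by $O(\pi)$. The same holds among the wires of any one constant row and of the columns that have it as their home.

For each variable, let its value in $z$ be the reading of one of its wires. We next check the constants. In a given block, let $\mu_1,\mu_0,\mu_\rho$ be readings on the row of 1, the row of 0, and a spare row $\rho$. The degree equations at the bottom hubs of (B1), (B2), and (B3) give, up to $O(\pi)$,

$$5(7-\mu_1)=30,\qquad 3(8+\mu_0)+7-\mu_1=30,\qquad \mu_\rho=\mu_0.$$

So $\mu_1=1+O(\pi)$, while $\mu_0$ and $\mu_\rho$ are $O(\pi)$.

Thus $x$ and $x(z)$ agree up to $O(\pi)$ on every wire, and hence on every side. By (6), they also agree up to $\pi$ on the parity edge and outside $G$. The chords form vertex-disjoint single edges and triangles, so the degree equations determine them up to $O(\pi)$ as well. Hence $\|x-x(z)\|_\infty=O(\pi)$.

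Since $x$ is nonnegative on the chords of (B4), $z$ violates each constraint by $O(\pi)$ at most. This includes the bounds $0\le\theta\le1$. Moving each coordinate of $z$ to the nearest point of $[0,1]$ preserves these estimates, because each constraint and each coordinate of $x(z)$ involves at most four variables, with bounded coefficients.

Finally, by (6) and (7), $f_U(x)$ exceeds the total value of the link chords leaving $H_U$ by at most $\pi$. There are at most $15L$ such chords. So $f_U(x)\le z(U)+O(L\pi)$. ■

### 4.3 The Structure of Tight Sets

The squares, the individual hubs, and the pair of tips partition $V$ into sets that we call *cells*. Contract the cells and delete the chords to obtain a graph $G^\circ$, whose edges are the wires. A vertex of $G^\circ$ either lies on a row or is an *end vertex*, at which four or five columns end. No two end vertices are adjacent.

**Lemma 4.2** *Every cut of $G^\circ$ with at least two vertices on each side contains at least six wires.*

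**Proof:** Suppose that $X$ is one side of such a cut with at most five wires. A row that meets both sides contributes at least two wires. So every block has a row that lies entirely on one side.

Two rows of one block are joined by at least ten wire-disjoint paths, along the columns. Rows of adjacent blocks are joined by at least eight, through the ports. As $\Gamma$ is connected, all unsplit rows lie on the same side. We may assume they lie outside $X$.

Suppose $X$ meets $i$ rows and $j$ columns, where a column includes its ends. Each of these columns also meets an unsplit row, so $2i+j\le5$.

If $X$ contains an end vertex, then $j\ge4$ and $i=0$. So $X$ consists of two or more end vertices, and at least eight wires leave it. If $X$ contains no end vertex, each of the $j$ columns contributes at least two wires. Since $|X|\ge2$, we have $i+j\ge3$, and the cut has at least $2i+2j\ge6$ wires. Both cases are contradictions. ■

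For the rest of the section, fix $z\in Q$ and let $x=x(z)$.

**Lemma 4.3** *The point $x$ lies in $P$. Its tight sets are the single vertices, the vertex pairs of fixed edges, the squares, and the complements of these sets.*

**Proof:** By the degree equations, $x(\delta(A))$ equals $2|A|$ minus twice the value inside $A$. Suppose first that $A$ is a nonempty subset of a cell. Nonfixed sides have value less than 1, and no two fixed edges meet. So $x(\delta(A))\ge2$, with equality exactly in the listed cases. In particular, every cell is tight.

Now suppose that neither $A$ nor its complement is contained in a cell. If $A$ splits a cell $S$, submodularity gives

$$x(\delta(A\cup S))\le x(\delta(A))+x(\delta(S))-x(\delta(A\cap S))\le x(\delta(A)).$$

The same holds for the complement of $A$. Thus each split cell can be moved wholly to either side without increasing the value of the cut.

Each side meets at least two cells, and there are at least four cells. By Hall's theorem, there are four distinct cells, two meeting $A$ and two meeting its complement. Move these to their respective sides, and move the other split cells arbitrarily. Lemma 4.2 now gives $x(\delta(A))\ge6\cdot\frac25>2$. ■

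Consider a partition of $V$ into three tight sets. Since $n>12$, Lemma 4.3 shows that one part is the complement of a subset of a cell. The other two, the *small parts*, are either the two ends of a fixed edge or the two fixed edges of a joint.

Call the semicut between the small parts *short*. A short semicut is either one fixed edge, or the pair of sides 12 and 34 of a joint. Distinct short semicuts are disjoint.

**Lemma 4.4** *If the edges of $G_x$ leaving a set $H$ form a union of short semicuts, then $H$ is a union of territories.*

**Proof:** Color the vertices according to membership in $H$. Wires are positive and lie in no short semicut, so each wire has a single color. The following rules hold.

- All wires at a hub have the same color.
- All wires at a crossing have the same color, because its three nonfixed sides are uncut.
- If three wires at a joint have the same color, so does the fourth, because sides 12 and 34 are both cut or both uncut.

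Fix a block. The first and last rows are spare, so each has just one joint. The wires of each of these rows are therefore connected through crossings and have a single color. Say the first row is white.

Let $C$ be the column whose home is the first row. It shares its top hub with columns that cross the first row, so its top wire is white. By the rule for joints, its next wire is white too. Hence all of $C$ is white, and so is the last row.

Every other column has one joint. The part above the joint crosses the first row, and is white. If the joint is not on the last row, the part below it crosses the last row, and is white. If the joint is on the last row, the bottom wire is white by the rule for joints. So all columns are white.

Each remaining row crosses $C$, and so has a white wire. The color then propagates along the row through crossings and joints. Thus the whole territory is white. ■

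**Proof of Theorem 2.1:** Part (a) follows from Section 4.1 and Lemma 4.3, and part (c) is Lemma 4.1. We prove (b). If $z(U)=0$, then $f_U$ is maximally violated by (a).

Conversely, take a maximally violated comb with handle $H$. By (F1), each tooth is the union of two parts of a partition into three tight sets. A small part has at most two vertices, while the other teeth contain at least four. So the part omitted by the tooth is not small, and the semicut of the tooth is short.

By (F1) and Lemma 4.4, $H=H_U$ for some $U$, and we may assume $s\in U$. Link chords lie in no short semicut, so those leaving $H$ have value zero. Hence $z(U)=0$. Sides 12 and 34 of a joint each lie within a territory, so the teeth are exactly the fixed edges leaving $H$. Their number is odd, so $t\notin U$, and the comb is $f_U$.

Finally, take a candidate. By (F2), we may choose a short semicut from each of its clusters. These semicuts are disjoint, and their union meets every cycle of $G_x$ evenly. So the union is a cut of $G_x$. By Lemma 4.4, each chosen semicut is a fixed edge. The fixed edges are pairwise disjoint dominoes, so the candidate is representable. ■

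## 5 Extension: Other Ways of Managing the Cuts

Theorems 1.2 and 1.3 use the pool as a memory of exponential size. Practical codes delete cuts that have become slack. A *run with deletion* is as in Figure 1, except that after solving each LP it may delete any cuts that are slack at the optimum.

**Theorem 5.1** *On the instances of Theorem 1.1, every run with deletion has $2^m-1$ rounds. Moreover, deciding whether the bound is at least $\tau$ is PSPACE-hard on a family of forced instances for which all runs with deletion have the same bound.*

**Proof:** Consider a machine that never enables move 0. By Lemma 3.2, the essential cuts hold with equality, so they are not deleted. By the proof of that lemma, each essential cut of the next configuration is either essential now or added in the current round. So Lemma 3.4 applies throughout, and deletion does not change the sequence of optima. This proves the first statement.

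For the second, take a quantified Boolean formula $\mathsf Q_{m-1}b_{m-1}\cdots\mathsf Q_1b_1\,\varphi$, and regard $b_m$ as a further universal variable. Use $\ell=0$, and let the machine halt when $b_m=1$. Otherwise it enables at most one move:

- if $\varphi$ is true, the move at the lowest universal bit that is zero;
- if $\varphi$ is false, the move at the lowest existential bit that is zero, if there is one.

We claim the following for $k<m$. Suppose the machine starts with $b_m=0$ and $b_1=\dots=b_k=0$. Using only moves at most $k$, it reaches a register at which no such move is enabled and $\varphi$ has the truth value of $\mathsf Q_kb_k\cdots\mathsf Q_1b_1\varphi$.

The case $k=0$ is trivial. For $k\ge1$, the machine first evaluates the branch $b_k=0$, by induction. If this branch decides the quantifier $\mathsf Q_k$, then move $k$ is not enabled, and the claim holds. Otherwise the machine makes move $k$ and evaluates the branch $b_k=1$, whose value is the answer.

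Taking $k=m-1$, we see that move $m$ is made exactly when the formula is true. Corollary 3.5 completes the proof. ■

We close with two upper bounds. The first shows that Theorem 1.1 has the right order of growth in the exponent. The second, an argument due to Clarkson [6], shows that the exponential number of rounds disappears if all violated combs are added, instead of all maximally violated ones.

**Proposition 5.2** *(a) A run whose optima all have their graphs in one planar graph has at most $2^{4n}$ rounds.*

*(b) If each round adds all violated combs, and ties between optima are broken lexicographically, then no comb is violated after at most $\binom n2$ rounds.*

**Proof:** (a) A tight set induces a connected subgraph of $G_x$, since otherwise one of its components would have a cut of value less than 2. So a maximally violated comb is determined by its handle and by the set of edges of the planar graph that lie inside its teeth. There are at most $2^n2^{3n}$ possibilities, and each round adds a new one.

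(b) Let $x^*$ be the lexicographic optimum over $P$ and all combs. By LP duality, there is a set $\mathcal B$ of at most $\binom n2$ combs for which $x^*$ is already the lexicographic optimum over $P$ and $\mathcal B$. Every optimum in the loop is lexicographically at most $x^*$. If it satisfies $\mathcal B$, it is also at least $x^*$, and so equals $x^*$. Hence every round adds a new member of $\mathcal B$. ■
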